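\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\map}{\mathsf{T}}
\newcommand{\bars}{\bar{s}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Vset}{\mathcal{V}}
\newcommand{\Tor}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Expectation Maximization for a mixture of two Gaussian
  distributions: computational complexity of the fixed points.}
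\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The global guarantees for the Expectation Maximization (EM)
  algorithm and its incremental variants bound the cost of an
  $\epsilon$-approximate fixed point by a power of $1/\epsilon$. We
  show that no algorithm achieves a power of $\log(1/\epsilon)$,
  unless every polynomial local search (PLS) problem is solvable in
  polynomial time. This already holds for a mixture of two Gaussian
  distributions on $\R^p$ with unknown weights, means and common
  covariance matrix. We first prove that this model is universal: any
  smooth, polynomial-time computable function on a torus of fixed
  dimension can be encoded in a data set of polynomial size, so that
  every fixed point of EM whose normalized log-likelihood is within
  $c/p$ of the maximum reveals an approximate stationary point of the
  function. We then draw two consequences. Computing an approximate
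  fixed point of EM that is as good as a given initial value is
  PLS-complete, and it is PLS-hard even to find the clustering
  induced by such a point. Deciding whether EM or incremental EM ends
  up placing two given observations in the same cluster is
  PSPACE-hard.
\end{abstract}

{\bf keywords:} Computational Statistical Learning; Expectation
Maximization algorithm; Gaussian mixtures; Finite-sum optimization;
Polynomial Local Search.

\section{Introduction}
The Expectation Maximization (EM) algorithm \cite{DLR} is the standard
way to fit a latent variable model. Given $n$ independent
observations, it decreases the negative normalized log-likelihood $F$,
which is a non-convex sum of $n$ terms. When the complete data model
is an exponential family, an iteration maps a statistic $s$ to $\bars
\circ \map(s)$, where $\map$ is the M step and $\bars$ is the E step.
The algorithm thus looks for a zero of the mean field $h(s) \eqdef
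\bars \circ \map(s) - s$, with a likelihood at least as large as the
initial one.

Much work has gone into lowering the cost of this search, from {\em
  incremental EM} \cite{NH} and {\em Online EM} \cite{CM} to their
variance-reduced versions \cite{Chen,Karimi}. Under global Lipschitz
assumptions, Fort, Gach and Moulines \cite{FGM} show that {\em Fast
  Incremental EM} (FIEM) reaches $\E\|h\|^2 \leq \epsilon^2$ in
$O(n^{2/3}\epsilon^{-2})$ or $O(n^{1/2}\epsilon^{-3})$ iterations, and
they apply it to Gaussian mixtures with a common covariance matrix.
{\em SPIDER-EM} \cite{FMW} needs $O(n+n^{1/2}\epsilon^{-2})$
conditional expectations. For batch EM, the Lipschitz assumptions are
removed in \cite{KKS}. All these bounds are exponential in the number
of digits of $\epsilon$. Yet EM converges geometrically on the
population likelihood of a balanced mixture of two Gaussian
distributions with known covariance \cite{XHM,DTZ}, and acceleration
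schemes such as \cite{VR} are often very effective. One may therefore
hope that, for an explicit model and any data set, some method
computes a fixed point of EM in time polynomial in the size of the
data and in $\log(1/\epsilon)$.

The existing lower bounds leave this possibility open. Oracle bounds
\cite{CDHS} and the completeness theorems for gradient descent of
Fearnley, Goldberg, Hollender and Savani \cite{FGHS1} and of Hollender
and Zampetakis \cite{HZ} concern objective functions built for the
purpose. Explicit polynomials on a box are treated in \cite{BR,FGHS2}.
For Gaussian mixtures, the global maximization of the likelihood is
NP-hard \cite{TD}, but EM does not attempt it. For $k$-means, Lloyd's
method can take exponential time \cite{Vattani}, its output is
PSPACE-hard to predict \cite{RW}, and the Hartigan--Wong local optima
are PLS-complete \cite{MMRS}. These results rely on hard assignments
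and give no control on the stationary points of a smooth likelihood.
To our knowledge, no hardness result is available for the fixed points
of EM.

In this paper, we answer the question for the mixture model used in
\cite{FGM}, with only two components. Our first goal is a universality
theorem: finding an approximate stationary point of an arbitrary
smooth, efficiently computable periodic function reduces to finding a
good fixed point of EM in this model (see
Section~\ref{sec:general}). Our second goal is to classify the
problems that EM solves. Finding an approximate fixed point as good as
the initial value is complete for the class PLS of \cite{JPY}. It
remains hard if any stationary point within $c/p$ of the maximal
normalized log-likelihood is accepted, saddle points included, and if
only the induced clustering is requested (see Section~\ref{sec:PLS}).
Predicting the clustering that EM itself returns is PSPACE-hard (see
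Section~\ref{sec:PSPACE}). These statements apply to all algorithms,
with full access to the data.

The data set is described in Section~\ref{sec:construction}. It is a
small perturbation of a symmetric distribution whose likelihood is
maximal on a whole torus. Several ideas in the proof are borrowed.
Perturbing a manifold of critical points is a classical technique (see
e.g.\ \cite{ACE}). One penalty term per gate of a circuit is used in
\cite{BR,FGHS2}, and \cite{FGHS2} combines several grids to cope with
the failures of bit extraction. The hard periodic functions come from
\cite{HZ}. What we add is an encoding of circuits in which {\em all}
the critical points are meaningful, and its realization by a mixture
likelihood in which all the parameters are free.

\paragraph{Notations.}
$\ps{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean scalar product
and norm, $\T \eqdef \R/2\pi\Z$, and $\|f\|_{C^1} \eqdef \sup|f| +
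\sup\|\nabla f\|$. We set
\[
\lc(t) \eqdef \log\cosh t, \qquad
I(m) \eqdef \tfrac{1+m}{2}\log(1+m)+\tfrac{1-m}{2}\log(1-m).
\]
These two functions are convex conjugates, and $I''\geq 1$ on
$(-1,1)$. Rational numbers are written in binary, and ``polynomial''
refers to the length of the input. The letters $c,C$ denote positive
constants which do not depend on the input and may change from line to
line.

\section{EM algorithms for a mixture of two Gaussian distributions}
\label{sec:model}
\subsection{EM in the expectation space}
The parameter is $\theta=(\alpha_+,\alpha_-,\mu_+,\mu_-,\Sigma)$, with
positive weights summing to one and $\Sigma$ positive definite. The
objective function is
\[
F(\theta) \eqdef -\frac1n\sum_{i=1}^n\log\big(
\alpha_+\,\mathcal N_p(\mu_+,\Sigma)[y_i]
+\alpha_-\,\mathcal N_p(\mu_-,\Sigma)[y_i]\big).
\]
\begin{assumption}\label{hyp:data}
  The observations $y_1,\ldots,y_n\in\Q^p$ have mean zero, and they
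  are not contained in the union of two parallel hyperplanes.
\end{assumption}
Centering entails no loss of generality, and $F$ is unbounded from
below when the second condition fails. Set $S\eqdef n^{-1}\sum_i
y_iy_i^T$.

Let $m_i(\theta)\in(-1,1)$ be the posterior expectation of the label
$\pm1$ of $y_i$. The {\em clustering} induced by $\theta$ is the
partition of the observations according to the sign of $m_i(\theta)$,
with ties broken arbitrarily. For $m\in[-1,1]^n$, set $s(m)\eqdef
n^{-1}\sum_i m_i\,(1,y_i)$. The E step is $\bars(\theta)\eqdef
s(m(\theta))$. The usual statistic has $p+1$ further coordinates,
which do not depend on $\theta$. The M step $\map$ is defined on
$\Sset\eqdef\{(a,u)\in\R\times\R^p: a^2+u^TS^{-1}u<1\}$ by
\begin{equation}\label{eq:Mstep}
\alpha_\pm=\frac{1\pm a}{2},\qquad \mu_\pm=\frac{\pm u}{1\pm a},\qquad
\Sigma=S-\frac{uu^T}{1-a^2}.
\end{equation}
By Bessel's inequality, $s(m)\in\Sset$ when $m\in(-1,1)^n$. As in
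\cite{FGM}, we set
\[
V\eqdef F\circ\map,\qquad h(s)\eqdef\bars\circ\map(s)-s .
\]
Then $\inf V=\inf F$, and the stationary points of $F$ are the images
under $\map$ of the zeros of $h$.

Replacing $y_i$ by $S^{-1/2}y_i$ and $u$ by $S^{-1/2}u$ preserves the
posterior probabilities and adds a constant to $V$. We call these
coordinates {\em whitened}. In whitened coordinates $\Sset$ is the open
unit ball, and for $s=(a,u)$ and $z=(b,w)\in\R\times\R^p$ we define
\begin{align}
\Psi(s)&\eqdef I(a)-\frac12\log\Big(1-\frac{\|u\|^2}{1-a^2}\Big),
\nonumber\\
\Phi(z)&\eqdef\Psi^*(z)-\frac1n\sum_{i=1}^n\lc(b+\ps{w}{y_i}),
\label{eq:Phi}\\
G(m,z)&\eqdef\Psi^*(z)-\ps{z}{s(m)}+\frac1n\sum_{i=1}^nI(m_i),
\qquad G(m)\eqdef\min_zG(m,z),\nonumber
\end{align}
where $\Psi^*$ is the convex conjugate of $\Psi$. The function $G$ is
a form of the free energy of \cite{NH}.

\begin{proposition}\label{prop:basic}
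  Assume that the observations are centered and that $S=\Id$.
  \begin{enumerate}
  \item The Hessian of $\Psi$ is positive definite, and $\nabla\Psi$
    is a diffeomorphism from $\Sset$ onto $\R^{1+p}$. With
    $\kappa\eqdef(1-\|s\|^2)^{-1}$, the point $z=\nabla\Psi(s)$ is
    given by
    \begin{equation}\label{eq:bw}
      w=\kappa u,\qquad b=\artanh a+\frac{a\kappa\|u\|^2}{1-a^2}.
    \end{equation}
  \item If $z=\nabla\Psi(s)$, then
    \[
    m_i(\map(s))=\tanh(b+\ps{w}{y_i}),\qquad
    V(s)=\Phi(z)+\tfrac p2\log(2\pi e),\qquad h(s)=-\nabla\Phi(z).
    \]
  \item $G$ is convex in each of its two arguments. The function
    $G(m,\cdot)$ is minimal at $\nabla\Psi(s(m))$. The function
    $G(\cdot,z)$ is minimal at $(\tanh(b+\ps{w}{y_i}))_i$, with value
    $\Phi(z)$. For $m\in(-1,1)^n$,
    \begin{equation}\label{eq:descent}
      G(m)\geq\Phi\big(\nabla\Psi(s(m))\big)+\tfrac12\|h(s(m))\|^2 .
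    \end{equation}
  \end{enumerate}
\end{proposition}
The proof is in Section~\ref{sec:proof:basic}.

Incremental EM ({\tt iEM}) \cite{NH} starts from $m^0\eqdef
m(\map(s^0))$. At iteration $k$, it replaces a block of coordinates of
$m^k$ by those of $m(\map(s(m^k)))$. We allow any schedule in which
each observation is visited in every window of some fixed length.
Batch EM is the case where each block is the whole data set.

\subsection{The fixed points of EM as a search problem}
Every point $(a,0)$ is a zero of $h$; it corresponds to two identical
components. A meaningful search problem must therefore include a
condition on the likelihood. We use the one that EM guarantees.
\begin{quote}
  {\sc EM-Fixed-Point}. Given data satisfying A\ref{hyp:data}, a
  rational point $s^0\in\Sset$ and a rational $\epsilon\in(0,1)$, find
  a rational point $s\in\Sset$ such that $\|h(s)\|\leq\epsilon$ and
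  $V(s)\leq V(s^0)+\epsilon$.
\end{quote}
By \eqref{eq:descent}, batch EM on whitened data meets these two
conditions within $1+2(V(s^0)-\inf V)\epsilon^{-2}$ iterations.

A search problem is in PLS \cite{JPY} if it reduces in polynomial time
to the following one: given circuits which compute a cost and a
successor for each binary string of a given length, find a string
whose successor does not have a smaller cost. A locally maximal cut in
a weighted graph is a complete problem for this class \cite{SY}. No
polynomial-time algorithm is expected to exist for such problems.

\begin{proposition}\label{prop:inPLS}
  {\sc EM-Fixed-Point}, with A\ref{hyp:data} as a promise, is in PLS.
\end{proposition}
The proof is in Section~\ref{sec:proof:inPLS}.

\section{Lower bounds for the computation of fixed points}
\label{sec:results}
Fix an integer $d\geq1$. The functions to be encoded satisfy the
following assumption.
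\begin{assumption}\label{hyp:f}
  $f:\T^d\to\R$ satisfies $\|f\|_{C^1}\leq L$, and $\nabla f$ is
  $L$-Lipschitz, for an integer $L\geq1$. The function is described by
  a string which contains $L$. From this string, a point
  $x\in(\pi\Q)^d$ and an integer $B$ in unary, a fixed polynomial-time
  algorithm computes $f(x)$ and $\nabla f(x)$ within $2^{-B}$.
\end{assumption}

\subsection{A general result}\label{sec:general}
Our data sets have dimension $p=1+2D$, with $D\geq d$. In whitened
coordinates, write $u=(u_0,u_1,\ldots,u_D)\in\R\times(\R^2)^D$. When
$u_1,\ldots,u_d$ are nonzero, we read a point of $\T^d$ from $s=(a,u)$
by
\[
X(s)\eqdef(2\arg u_1,\ldots,2\arg u_d).
\]
This point depends only on the line spanned by $\mu_+-\mu_-$. The
statements below include the fact that $X(s)$ is defined wherever it
is used.

\begin{theorem}\label{theo:main}
  There is a universal constant $c_\star>0$ with the following
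  property. Given $f$ satisfying A\ref{hyp:f}, a rational
  $\eta\in(0,1)$ and $x^0\in(\pi\Q)^d$, one can compute in polynomial
  time a data set satisfying A\ref{hyp:data}, a rational
  $s^0\in\Sset$ and a rational $\epsilon\in(0,c_\star/(8p)]$ such that:
  \begin{enumerate}
  \item\label{it:compact} The set $\Vset\eqdef\{s\in\Sset:V(s)\leq\inf
    V+c_\star/p\}$ is compact, and $V(s^0)\leq\inf V+c_\star/(8p)$.
  \item\label{it:crit} If $s\in\Vset$ and $\|h(s)\|\leq\epsilon$, then
    $\|\nabla f(X(s))\|\leq\eta$. Moreover, $X(s)$ can be computed
    within $\eta$, in polynomial time, from any partition which
    differs from the clustering induced by $\map(s)$ on at most
    $c_\star n/p$ observations.
  \item\label{it:level} On the set $\{V\leq V(s^0)\}$, the map $X$ is
    continuous and $f\circ X\leq f(x^0)+\eta$. In addition,
    $\dist(X(s^0),x^0)\leq\eta$.
  \item\label{it:labels} For each $j\leq d$, two specified observations
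    have the following property. If $V(s)\leq V(s^0)$ and $|\sin
    X_j(s)|\geq1/2$, then under $\map(s)$ each of them belongs to one
    component with posterior probability larger than $0.99$. The
    component is the same for both if and only if $\sin X_j(s)>0$.
  \end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
  The complete proof is in Section~\ref{sec:proof:main}. We
  approximate $f$ in $C^1$ by a circuit with analytic gates, and we
  attach an angle to each gate. The penalty of a gate has two critical
  points on the circle, at distance $\pi$. Later gates read only twice
  the angle, so both critical points carry the correct value. Two
  applications of this device turn $f$ into a cubic form $P$ on a
  product of $D$ circles.

  The data consist of four tight groups of points on an axis, and of
  $D$ regular polygons in orthogonal planes. The groups determine the
  weights and the covariance matrix. Each polygon is split into two
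  halves by any good fixed point, and the likelihood is almost
  indifferent to the $D$ splitting angles. Finally, we displace the
  points of two groups so that their third moments are proportional to
  $P$. The leading dependence of the likelihood on the angles is then
  given by $P$.
\end{proof}

\subsection{PLS-completeness of the search for a fixed point}
\label{sec:PLS}
We use the following result of Hollender and Zampetakis: {\em given
  $f$ satisfying A\ref{hyp:f} with $d=2$ and a rational $\eta_0>0$, it
  is PLS-hard to find $x$ such that $\|\nabla f(x)\|\leq\eta_0$.} This
is \cite[Lemma~2]{HZ}. That lemma is stated on $\R^2$, but the
functions constructed in its proof are periodic (see
\cite[Section~3.2]{HZ}), and we rescale the period to $2\pi$.

\begin{proposition}[application of Theorem~\ref{theo:main}]
  \label{prop:PLS}
  {\sc EM-Fixed-Point} is PLS-complete. The following problems, for
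  data satisfying A\ref{hyp:data}, are also PLS-hard.
  \begin{enumerate}
  \item Given $\epsilon$, find $s$ such that $\|h(s)\|\leq\epsilon$
    and $V(s)\leq\inf V+c_\star/p$.
  \item Find a partition of the observations which agrees, except on
    at most $c_\star n/p$ of them, with the clustering induced by some
    stationary point $\theta$ of $F$ such that $F(\theta)\leq\inf
    F+c_\star/p$.
  \end{enumerate}
\end{proposition}
The proof is in Section~\ref{sec:proof:PLS}. The second problem
involves neither an initial value nor an accuracy parameter. Its
condition on the likelihood is mild. Repeating each observation $p^4$
times changes neither $F$ nor $h$, and the allowed deficit $c_\star
n/p$ in total log-likelihood is then much larger than the number of
parameters, which is the order of the threshold in a likelihood-ratio
confidence region.

The result also covers guarantees in expectation, such as those of
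\cite{FGM,FMW}. Suppose that a randomized algorithm, running in time
polynomial in the size of the data, of $s^0$ and in
$\log(1/\epsilon)$, returns $\widehat S\in\Sset$ with
\[
\E\|h(\widehat S)\|^2\leq\epsilon^2/4,\qquad
\E V(\widehat S)\leq V(s^0)+c_\star/(8p).
\]
On the instances of Theorem~\ref{theo:main}, Markov's inequality shows
that $\|h(\widehat S)\|\leq\epsilon$ and $\widehat S\in\Vset$ with
probability at least $1/2$. Every problem in PLS would then be
solvable in randomized polynomial time.

\subsection{PSPACE-hardness of the prediction of EM}
\label{sec:PSPACE}
We now consider the particular clustering that EM returns.
\begin{proposition}[application of Theorem~\ref{theo:main}]
  \label{prop:PSPACE}
  Let $\mathcal L$ be a language in PSPACE. From any word, one can
  compute in polynomial time a data set satisfying A\ref{hyp:data} and
  an initial value $s^0$ with the following property. Along batch EM
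  or {\tt iEM} started from $s^0$, and at all sufficiently late
  iterations, each of $y_1$ and $y_2$ belongs to one component with
  posterior probability larger than $0.99$. The component is the same
  for both if and only if the word is in $\mathcal L$.
\end{proposition}
The proof is in Section~\ref{sec:proof:PSPACE}.

Propositions~\ref{prop:PLS} and~\ref{prop:PSPACE} are worst-case
statements. The dimension $p$ grows with the instance, the
observations are specified with polynomially many digits, and the
likelihood is very flat in some directions. We make no claim for a
fixed dimension, or for data sampled from the model.

\section{Construction of the data set}\label{sec:construction}
\subsection{From a smooth function to a cubic form}
For a homogeneous cubic polynomial $P$ on $(\R^2)^D$ and
$\varphi\in\T^D$, let $\bar P(\varphi)$ be the value of $P$ at
$(\cos\varphi_j,\sin\varphi_j)_{j\leq D}$. Set
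$X(\varphi)\eqdef(2\varphi_1,\ldots,2\varphi_d)$.

\begin{proposition}\label{prop:cubic}
  Given $f,\eta,x^0$ as in Theorem~\ref{theo:main}, one can compute in
  polynomial time a cubic form $P$ with rational coefficients and a
  rational $\eta'\in(0,1)$ such that:
  \begin{enumerate}
  \item If $\|\nabla\bar P(\varphi)\|\leq\eta'$, then $\|\nabla
    f(X(\varphi))\|\leq\eta$. Moreover, $X(\varphi)$ can be computed
    within $\eta$, in polynomial time, from approximations within
    $\pi/8$ of $2\varphi_1,\ldots,2\varphi_D$.
  \item There is $\varphi^0\in\T^D$, computable in polynomial time to
    any number of digits, such that $X(\varphi^0)=x^0$ and such that
    $\bar P(\varphi)\leq\bar P(\varphi^0)+\eta'$ implies
    $f(X(\varphi))\leq f(x^0)+\eta$.
  \end{enumerate}
\end{proposition}
The proof is in Section~\ref{sec:proof:cubic}.

\subsection{A reference distribution}
Let $\sigma$ be the inverse of a large integer, and set
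\[
\nu\eqdef\sigma^4,\qquad
\beta_\pm\eqdef\frac{1\pm\sigma}{\sqrt{(1-\nu)(1+\sigma^2)}},\qquad
R\eqdef\sqrt{2D/\nu}.
\]
Let $e_0$ be the first basis vector of $\R^p=\R\times(\R^2)^D$. The
reference distribution puts mass $(1-\nu)/4$ on each of the points
$\pm\beta_+e_0$ and $\pm\beta_-e_0$. It spreads mass $\nu/D$ uniformly
on the circle of radius $R$ in each of the $D$ coordinate planes. It
is symmetric about the origin, with covariance $\Id$.

Let $\Phi_0$ be given by \eqref{eq:Phi}, with the empirical mean
replaced by the expectation under this distribution. Write
$w=(w_0,w_\perp)$ and $w_\perp=(w_1,\ldots,w_D)$. The function $\Phi_0$
is invariant under separate rotations of $w_1,\ldots,w_D$.

\begin{proposition}\label{prop:reference}
  One can fix $\sigma$ and constants $w_\star>0$, $r_\star\geq20$ and
  $c_\star\in(0,\nu/50]$, all independent of $D$, so that the
  following holds. The numbers $w_\star,r_\star$ are computable in
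  time polynomial in the number of digits. The function $\Phi_0$ is
  minimal on
  \[
  \Tor\eqdef\{z: b=0,\ w_0=w_\star,\ \|w_j\|=r_\star/R
  \text{ for }1\leq j\leq D\}.
  \]
  There is $K_0$, polynomial in $D$, such that if $w_0\geq0$ and
  $\Phi_0(z)\leq\min\Phi_0+2c_\star/p$, then
  \begin{equation}\label{eq:errorbound}
    \dist(z,\Tor)\leq K_0\|\nabla\Phi_0(z)\|,\qquad
    \dist(z,\Tor)^2\leq K_0\,(\Phi_0(z)-\min\Phi_0).
  \end{equation}
\end{proposition}
The proof is in Section~\ref{sec:proof:reference}.

\subsection{The observations}\label{sec:data}
Given a cubic form $P$, we first build vectors $v_i\in\R^{2D}$ and
$\tau>0$ such that, for all $x\in\R^{2D}$,
\begin{equation}\label{eq:moments}
  \sum_i\ps{v_i}{x}=0,\qquad\sum_i\ps{v_i}{x}^2=\tau\|x\|^2,\qquad
  \sum_i\ps{v_i}{x}^3=P(x).
\end{equation}
Write each monomial of $P$ as $24\,t^3x_jx_kx_l$, where indices may
coincide. Take the four linear forms $t(\pm x_j\pm x_k\pm x_l)$ whose
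three signs have product one. Their sum is zero, the sum of their
squares is $4t^2(x_j^2+x_k^2+x_l^2)$, and the sum of their cubes is
the monomial. Then add, for each $j$, a pair of forms $\pm t_jx_j$, so
as to make the coefficients of the sum of squares equal.

Let $\lambda>0$ be small, and let $M\geq200$ be a multiple of $4$ that
exceeds the number of vectors $v_i$. Set $n\eqdef DM/\nu$ and
$n'\eqdef(1-\nu)n/4$, and add zero vectors until there are $n'$ vectors
$v_i$. The $n$ {\em design points} are:
\begin{itemize}
\item the points $\pm(\beta_+,\lambda v_i)$, for $i\leq n'$;
\item the points $\pm\beta_-e_0$, each repeated $n'$ times;
\item in each of the $D$ planes, the $M$ points with angles $2\pi l/M$
  and radius $R(1-2\lambda^2\tau/n)^{1/2}$.
\end{itemize}
By \eqref{eq:moments}, their empirical distribution is symmetric with
covariance $\Id$. The observations are rational approximations of the
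design points. We choose them symmetric, and accurate enough for the
whitened observations to be within $\lambda^4$ of the design points and
for the spectrum of $S$ to lie in $[1/4,4]$.

\section{Proof}
\subsection{Proofs of Section~\ref{sec:model}}
\subsubsection{Proof of Proposition~\ref{prop:basic}}
\label{sec:proof:basic}
\paragraph{(Proof of 1).}
We have $\Psi(s)=I(a)+\frac12\log(1-a^2)-\frac12\log(1-\|s\|^2)$.
Differentiating gives \eqref{eq:bw}. The Hessian, evaluated at a vector
$(t,v)$, is
\[
\kappa t^2+\big\{\kappa\|v\|^2+2\kappa^2(at+\ps{u}{v})^2\big\}
-\frac{2a^2t^2}{(1-a^2)^2}.
\]
The minimum over $v$ of the term in braces is
$2a^2t^2/((1-a^2)^2-\|u\|^4)$. The Hessian is thus at least $\kappa
t^2$, and it is at least $\kappa\|v\|^2$ when $t=0$. Hence
$\nabla\Psi$ is an injective local diffeomorphism. By \eqref{eq:bw},
its norm tends to infinity at the boundary of $\Sset$. It is therefore
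proper, and onto.

\paragraph{(Proof of 2).}
Let $L_\pm(y)\eqdef\log(\alpha_\pm\mathcal N_p(\mu_\pm,\Sigma)[y])$ at
$\theta=\map(s)$. From \eqref{eq:Mstep} and \eqref{eq:bw}, we get
$(L_+-L_-)(y)/2=b+\ps{w}{y}$. This gives the formula for $m_i$, and
then the formula for $h$ since $\nabla\Psi^*(z)=s$.

Let $\bar L$ be the empirical mean of $(L_++L_-)/2$. The expected
complete log-likelihood at the statistic $s$ is $\bar L+\ps{z}{s}$. At
$\theta=\map(s)$, it equals
\[
\sum_\pm\alpha_\pm\log\alpha_\pm-\tfrac12\log\det\Sigma
-\tfrac p2\log(2\pi e)=\Psi(s)-\log2-\tfrac p2\log(2\pi e).
\]
We conclude with $V(s)=-\bar L-\log2-n^{-1}\sum_i\lc(b+\ps{w}{y_i})$
and $\Psi^*(z)=\ps{z}{s}-\Psi(s)$.

\paragraph{(Proof of 3).}
The two minimizations are Fenchel's inequality. Let
$z=\nabla\Psi(s(m))$ and $m^+\eqdef m(\map(s(m)))$. Since $I''\geq1$, we
have $G(m,z)\geq\Phi(z)+\|m^+-m\|^2/(2n)$. Bessel's inequality gives
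$\|m^+-m\|^2/n\geq\|s(m^+)-s(m)\|^2=\|h(s(m))\|^2$.

\subsubsection{Proof of Proposition~\ref{prop:inPLS}}
\label{sec:proof:inPLS}
Whitening changes $\|h\|$ by a factor of polynomial bit length. After
decreasing $\epsilon$ by this factor, we may carry out the analysis in
whitened coordinates. Let $Y\eqdef\max_i\|y_i\|$. Since the data are
centered, $(a,u)=s(m)$ satisfies $\|u\|\leq Y(1-|a|)$. The function
\[
m\mapsto\frac{\|u\|^2}{1-a^2}
=\frac{\|u\|^2}{2(1+a)}+\frac{\|u\|^2}{2(1-a)}
\]
is convex on $[-1,1]^n$, and it extends continuously by zero at the two
constant vertices. At the other vertices it equals
$1-\det\Sigma/\det S$, and by A\ref{hyp:data} this ratio of
determinants is a positive rational number of polynomial length. The
function is thus at most $1-\omega$ on the cube, with $\log(1/\omega)$
polynomial. By \eqref{eq:bw},
\[
\|w\|\leq Y/\omega,\qquad|b|\leq|\artanh a|+Y^2/\omega .
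\]

The states of the local search are the points $m$ of the grid
$(2^{-B}\Z\cap(-1,1))^n$. They satisfy $|\artanh a|\leq B$. Let $N(m)$
be a grid point whose coordinates are within $2^{1-B}$ of those of
$m(\map(s(m)))$. The function $I$ is $\frac12$-H\"older, so for a
polynomial value of $B$, and with $z=\nabla\Psi(s(m))$,
\[
G(N(m))\leq G(N(m),z)\leq\Phi(z)+\epsilon^2/8
\leq G(m)-\tfrac12\|h(s(m))\|^2+\epsilon^2/8 .
\]
In the same way, rounding $m(\map(s^0))$ gives a state $\tilde m$ with
$G(\tilde m)\leq\Phi(\nabla\Psi(s^0))+\epsilon^2/8$.

Let the cost be $G$, computed within $\epsilon^2/8$. Let the successor
of $m$ be $\tilde m$ if $m$ costs more than $\tilde m$, and $N(m)$
otherwise. If the successor of $m$ does not have a smaller cost, then
$\|h(s(m))\|^2\leq3\epsilon^2/4$ and $G(m)\leq G(\tilde
m)+\epsilon^2/4$. By \eqref{eq:descent}, $V(s(m))\leq V(s^0)+\epsilon$,
so $s(m)$ is a solution.

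\subsection{Proofs of Section~\ref{sec:results}}
\subsubsection{Proof of Theorem~\ref{theo:main}}
\label{sec:proof:main}
Take $P,\eta',\varphi^0$ from Proposition~\ref{prop:cubic}, and the
observations of Section~\ref{sec:data}. We work in whitened
coordinates, with $z=\nabla\Psi(s)$. By \eqref{eq:bw}, $\arg u_j=\arg
w_j$. The label switch $z\mapsto-z$ preserves $\Phi$, $X$ and the
clustering, so we may assume that $w_0\geq0$.

In this proof, $K$ denotes bounds which do not depend on $\lambda$ or
$M$ and whose logarithms are polynomial. We take $M$ polynomial in the
size of $P$ and in $\log(1/\lambda)$. We can therefore choose $\lambda$,
with $\log(1/\lambda)$ polynomial, such that $Kn\lambda\leq\eta'$ for
each of the finitely many bounds $K$ below. Set
$\epsilon\eqdef\lambda^4/2$.

{\bf Step 1- Expansion of the likelihood.} Lemma~\ref{lem:local}
applies to the reference distribution and to the whitened
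observations. The sets $\{\Phi\leq\inf\Phi+1\}$ and
$\{\Phi_0\leq\inf\Phi_0+1\}$ thus lie in a ball $\mathcal B$ of
constant radius. On $\mathcal B$, we claim that
\begin{equation}\label{eq:expansion}
  \Phi(z)=\Phi_0(z)+\lambda^2\,\Xi(z)
  +\frac{\lambda^3}{n}\,\chi(b,w_0)\,P(w_\perp)+\mathcal R(z),
\end{equation}
where $\Xi$ is invariant under separate rotations of the $D$ planes,
$\|\Xi\|_{C^1}\leq K$, $\|\mathcal R\|_{C^1}\leq K\lambda^4$, and
\[
\chi(b,w_0)\eqdef-\tfrac16\big(\lc'''(\beta_+w_0+b)
+\lc'''(\beta_+w_0-b)\big).
\]

Replacing the whitened observations by the design points costs
$K\lambda^4$ in $C^1$ norm. Next we replace each polygon by its circle.
If a $2\pi$-periodic function is analytic and bounded by $C_0$ in a
strip of half-width $\delta$, then its mean over $M$ equispaced points
is within $2C_0/(e^{\delta M}-1)$ of its mean over a period
\cite[Theorem~3.2]{TW}. On $\mathcal B$ we have $R\|w_j\|\leq C\sqrt
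D$. Hence $\lc(b+\ps{w}{y})$ and its gradient in $z$, as functions of
the angle of $y$, are analytic and bounded by $K$ in a strip of
half-width $c/\sqrt D$. The cost is again $K\lambda^4$ when $M\geq
C\sqrt D\log(1/\lambda)$. Resetting the radius of the circles to $R$
contributes to $\lambda^2\Xi$. Finally, the displaced points contribute
\[
-\frac1n\sum_\pm\sum_{i\leq n'}
\lc\big(\beta_+w_0\pm b+\lambda\ps{v_i}{w_\perp}\big).
\]
We expand this sum to third order in $\lambda$. By \eqref{eq:moments},
the first-order term vanishes, the second-order term is invariant, and
the third-order term is the one in \eqref{eq:expansion}. This proves
the claim. Since $\lc'''=-2\tanh/\cosh^2$, the number
$\chi_\star\eqdef\chi(0,w_\star)$ is a positive constant.

{\bf Step 2- The initial value.} The set $\Vset$ is compact by Step~1.
If the data were contained in two parallel hyperplanes, $G(m)$ would
tend to $-\infty$ as $m$ tends to the corresponding labels. This
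contradicts \eqref{eq:descent}, so A\ref{hyp:data} holds.

Let $z(\varphi)$ be the point of $\Tor$ with angles $\varphi$. Take for
$s^0$ an approximation of $\nabla\Psi^*(z(\varphi^0))$, rational in the
original coordinates, such that $\dist(X(s^0),x^0)\leq\eta$ and
\begin{equation}\label{eq:init}
  \Phi(\nabla\Psi(s^0))\leq\Phi(z(\varphi^0))+\lambda^4 .
\end{equation}
By \eqref{eq:expansion}, $\|\Phi-\Phi_0\|_{C^1}\leq K\lambda^2$ on
$\mathcal B$. Hence $V(s^0)\leq\inf V+K\lambda^2$, which proves
item~\ref{it:compact}.

{\bf Step 3- Approximate fixed points.} Let $s\in\Vset$ satisfy
$\|h(s)\|\leq\epsilon$. Then $\|\nabla\Phi(z)\|\leq\lambda^4$. It
follows that $\|\nabla\Phi_0(z)\|\leq K\lambda^2$, and we also have
$\Phi_0(z)\leq\min\Phi_0+2c_\star/p$. By \eqref{eq:errorbound}, the
angles $\varphi_j\eqdef\arg w_j$ are defined and
$\|z-z(\varphi)\|\leq K\lambda^2$.

Differentiate \eqref{eq:expansion} along the rotation of the $j$-th
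plane. The terms $\Phi_0$ and $\Xi$ disappear, and
$\chi(b,w_0)\geq\chi_\star/2$. The corresponding derivative of $P$ at
$w_\perp$ is therefore at most $Kn\lambda$ in absolute value. Since $P$
is homogeneous and each $\|w_j\|$ is within $K\lambda^2$ of
$r_\star/R$, we get $\|\nabla\bar P(\varphi)\|\leq Kn\lambda\leq\eta'$.
Proposition~\ref{prop:cubic} gives $\|\nabla f(X(s))\|\leq\eta$.

We now recover $X(s)$ from the clustering. Whenever
$\|z-z(\varphi)\|\leq K\lambda$, the vertex $y$ of index $l$ in the
$j$-th polygon satisfies
\begin{equation}\label{eq:logodds}
  \big|b+\ps{w}{y}-r_\star\cos(2\pi l/M-\varphi_j)\big|\leq K\lambda .
\end{equation}
Call {\em pattern} of an angle $\vartheta$ the set $\{l:\cos(2\pi
l/M-\vartheta)>0\}$. By \eqref{eq:logodds}, the clustering agrees with
the pattern of $\varphi_j$ except on at most two vertices. The given
partition has at most $c_\star n/p\leq M/100$ further errors. Pick one
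of its two classes, and choose an angle $\vartheta_j$ whose pattern fits
this class best; there are at most $2M$ patterns to try. This pattern
differs from that of $\varphi_j$, or of $\varphi_j+\pi$, on at most
$M/50+4$ vertices. Two angles at distance $t$ have patterns which
differ on at least $Mt/\pi-2$ vertices. Since $M\geq200$, the angle
$2\vartheta_j$ is within $\pi/10$ of $2\varphi_j$.
Proposition~\ref{prop:cubic} completes the proof of item~\ref{it:crit}.

{\bf Step 4- The level set of the initial value.} Let $V(s)\leq
V(s^0)$. Then $\Phi_0(z)\leq\min\Phi_0+K\lambda^2$. By
\eqref{eq:errorbound}, the angles $\varphi_j=\arg w_j$ are defined and
$t\eqdef\|z-z(\varphi)\|=\dist(z,\Tor)\leq K\lambda$. In particular $X$
is continuous at $s$. Using \eqref{eq:errorbound} again,
\[
\Phi(z)-\Phi(z(\varphi))\geq t^2/K_0-K\lambda^2t\geq-K\lambda^4 .
\]
With \eqref{eq:init} and \eqref{eq:expansion}, this yields
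\[
\frac{\lambda^3}{n}\,\chi_\star\,(r_\star/R)^3
\big(\bar P(\varphi)-\bar P(\varphi^0)\big)\leq K\lambda^4 .
\]
Hence $\bar P(\varphi)\leq\bar P(\varphi^0)+\eta'$, and
item~\ref{it:level} follows from Proposition~\ref{prop:cubic}.

For item~\ref{it:labels}, take the vertices $l=0$ and $l=M/4$ of the
$j$-th polygon. By \eqref{eq:logodds}, their half log-odds are within
$K\lambda$ of $r_\star\cos\varphi_j$ and $r_\star\sin\varphi_j$. If
$|\sin2\varphi_j|\geq1/2$, both of these numbers are at least
$r_\star/4\geq5$ in absolute value, and their product has the sign of
$\sin2\varphi_j=\sin X_j(s)$.

\subsubsection{Proof of Proposition~\ref{prop:PLS}}
\label{sec:proof:PLS}
Let $(f,\eta_0)$ be an instance of the problem of \cite{HZ}, with
$\eta_0\leq1$. Apply Theorem~\ref{theo:main} with $\eta=\eta_0/(1+L)$
and $x^0=0$. By item~\ref{it:compact}, any solution of {\sc
  EM-Fixed-Point} lies in $\Vset$. A stationary point $\theta$ as in
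the second problem is of the form $\map(s)$, with $s\in\Vset$ and
$h(s)=0$. In all three problems, item~\ref{it:crit} thus applies, and
from the output we compute a point $x$ within $\eta$ of $X(s)$. Then
$\|\nabla f(x)\|\leq\eta+L\eta=\eta_0$. Membership in PLS is
Proposition~\ref{prop:inPLS}.

\subsubsection{Proof of Proposition~\ref{prop:PSPACE}}
\label{sec:proof:PSPACE}
Polynomial-space computations can be made reversible
\cite{Bennett}. As a consequence, the following problem is PSPACE-hard
(see \cite{Eppstein}): given circuits for a permutation $\Pi$ of
$\{0,1\}^B$ and for its inverse, a word $\xi^0$, and an integer $T$ in
binary, decide whether the first bit of $\Pi^T(\xi^0)$ is $1$.

{\bf Step 1- A function on $\T^3$.} Set $\Delta\eqdef2^{-B}\pi/3$.
Reading a word $\xi$ as an integer, give it the position
$[\xi]\eqdef\pm(\pi/3+\xi\Delta)$, with the sign $+$ if and only if its
first bit is $1$. For each word we define a planar curve
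$\gamma_\xi(t)$, $t\in[0,\pi]$, which starts at $([\xi],[\xi])$ and is
constant on $[0,\pi/6]$ and on $[\pi/3,\pi]$. Divide $[\pi/6,\pi/3]$
into $T$ equal intervals. On each of them, a curve whose current word
is $\zeta$ makes two straight moves of equal duration,
\[
([\zeta],[\zeta])\longrightarrow([\zeta],[\Pi\zeta])
\longrightarrow([\Pi\zeta],[\Pi\zeta]),
\]
each parametrized by a rescaled copy of $t\mapsto3t^2-2t^3$. During a
move, the fixed coordinate determines $\zeta$. Distinct curves
therefore stay at distance at least $\Delta$. For $(t,x)\in\T\times\T^2$,
set
\[
f(t,x)\eqdef-(\sin t)_+^2\sum_\xi
\big(1-9\dist(x,\gamma_\xi(t))^2/\Delta^2\big)_+^2 .
\]
The terms of this sum are supported in disjoint tubes. The only term
which can be nonzero at $(t,x)$ is found from the fixed coordinate, with
one call to $\Pi$ or $\Pi^{-1}$. Hence $f$ satisfies A\ref{hyp:f}.

Suppose that $f(t,x)\leq-1/8$, with $(t,x)$ in the tube of $\xi$. Both
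factors of $f$ are then at least $1/8$. If $t\leq\pi/3$, then
\[
|\partial_tf+\ps{\gamma_\xi'(t)}{\nabla_xf}|\geq(\sin2t)/8\geq1/24 .
\]
Fix $\eta<\min(\Delta/3,\,1/(24+24\max\|\gamma_\xi'\|))$. If in addition
$\|\nabla f(t,x)\|\leq\eta$, we must have $t>\pi/3$, so that $x_1$ is
within $\Delta/3$ of $[\Pi^T\xi]$. We apply Theorem~\ref{theo:main}
with this $\eta$ and $x^0=(\pi/6,[\xi^0],[\xi^0])$, for which
$f(x^0)=-1/4$.

{\bf Step 2- EM stays in one tube.} We show that the iterates are
connected to $s^0$ inside $\{V\leq V(s^0)\}$. Set
$z^{\mathrm{in}}\eqdef\nabla\Psi(s^0)$ and $z^k\eqdef\nabla\Psi(s(m^k))$.
By Proposition~\ref{prop:basic}, any $z$ in the segment
$[z^{\mathrm{in}},z^0]$ satisfies
\[
\Phi(z)\leq G(m^0,z)\leq G(m^0,z^{\mathrm{in}})=\Phi(z^{\mathrm{in}}).
\]
The function $G(\cdot,z^k)$ is convex and separable, and $m^{k+1}$
minimizes it on the updated block. Any $m\in[m^k,m^{k+1}]$ thus
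satisfies
\[
\Phi(\nabla\Psi(s(m)))\leq G(m)\leq G(m,z^k)\leq G(m^k,z^k)=G(m^k).
\]
By induction, the whole path lies in $\{V\leq V(s^0)\}$. By
item~\ref{it:level} of Theorem~\ref{theo:main}, its image under $X$ is
a continuous path in $\{f\leq-1/8\}$ which starts in the tube of
$\xi^0$. It remains in this tube.

{\bf Step 3- Conclusion.} Since $I''\geq1$, we have $G(m^{k+1})\leq
G(m^k)-\|m^{k+1}-m^k\|^2/(2n)$, so $m^{k+1}-m^k\to0$. The map $s\mapsto
m(\map(s))$ is uniformly continuous on $\Vset$, and each coordinate was
updated a bounded number of iterations ago. Hence $h(s(m^k))\to0$.

By item~\ref{it:crit} and Step~1, $X_2(s(m^k))$ is within $\Delta/3$ of
$[\Pi^T\xi^0]$ for all large $k$. Its sine is then at least $1/2$ if the
first bit of $\Pi^T\xi^0$ is $1$, and at most $-1/2$ otherwise. We take
for $y_1,y_2$ the observations of item~\ref{it:labels} with $j=2$.

\subsection{Proofs of Section~\ref{sec:construction}}
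\subsubsection{Proof of Proposition~\ref{prop:cubic}}
\label{sec:proof:cubic}
Let $f$ and $H$ be $C^1$ functions on two tori. We say that $H$ {\em
  simulates} $f$ with tolerances $(\eta,\eta')$ if there are maps
$\varpi$ and $\iota$, with $\varpi\circ\iota$ the identity, such that
\begin{align*}
  \|\nabla H(\xi)\|\leq\eta'&\ \Longrightarrow\
  \|\nabla f(\varpi\xi)\|\leq\eta,\\
  H(\xi)\leq H(\iota x)+\eta'&\ \Longrightarrow\
  f(\varpi\xi)\leq f(x)+\eta .
\end{align*}
Simulations with tolerances $(\eta,\eta')$ and $(\eta',\eta'')$ compose
into one with tolerances $(\eta,\eta'')$. If $\|2^eH-f\|_{C^1}\leq\eta/3$,
then $H$ simulates $f$ with $\eta'=2^{-e}\eta/3$. We compose a bounded
number of simulations. In each of them, the size of the new function and
$\log(1/\eta')$ are polynomial in the size of the old one and in
$\log(1/\eta)$, and $\iota$ is computable in polynomial time.

{\bf Step 1- A circuit.} By Lemma~\ref{lem:circuit}, $f$ is simulated
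by the output $o$ of a circuit, with gates $\ell=1,\ldots,Q$.

{\bf Step 2- One angle per gate.} Introduce an angle $\varphi_\ell$ for
each gate, and let $\sin2\varphi_\ell$ stand for the value of this gate.
If gate $\ell$ applies the polynomial $q$ to the operands $t,t'$, set
$\Gamma_\ell\eqdef\frac12\arcsin q(t,t')$. Set $O\eqdef\sin2\varphi_Q$.
For $\delta$ small enough, the function $H$ of Lemma~\ref{lem:penalty}
simulates $o$, and $\varpi$ is the projection on the first $d$
coordinates.

{\bf Step 3- A trigonometric polynomial.} Each penalty term of $H$ is
of the form
\[
1-\cos\big(\varphi_\ell-\tfrac12\arcsin q(\sin\vartheta,\sin\vartheta')\big),
\]
where each of $\vartheta,\vartheta'$ is an integer multiple of one
variable plus a constant. Since $|q|\leq1/2$, this is one of four fixed
real-analytic functions of $(\varphi_\ell,\vartheta,\vartheta')\in\T^3$.
Its trigonometric interpolant of degree $J$ has $O(J^3)$ terms, is
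computable in time polynomial in $J$, and has $C^1$ error at most
$Ce^{-cJ}$. Substituting $\vartheta,\vartheta'$ multiplies this error by
a factor of polynomial bit length. With $J$ polynomial, $H$ is thus
simulated by
\[
H'(x)=\sum_l\big(a_l\cos\ps{k_l}{x}+b_l\sin\ps{k_l}{x}\big),
\qquad x\in\T^{d+Q}.
\]
There are polynomially many terms, with rational coefficients and
nonzero integer vectors $k_l$ of polynomial length; the constant term
has been dropped. In turn, $x\mapsto H'(2x)$ simulates $H'$, with
$\varpi x=2x$.

{\bf Step 4- A cubic form.} The angles $\ps{k_l}{x}$ are obtained from
the coordinates of $x$ by polynomially many additions and subtractions.
So are the angles $2^jx_i$, for $i\leq d$ and $j\leq
J'\eqdef\lceil\log_2(d/\eta)\rceil$. Introduce a new angle
$\varphi_\ell$ for each operation, and let $\Gamma_\ell$ be the
corresponding sum or difference of two earlier angles. Let
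$\varphi_{\ell(l)}$ be the angle associated with $\ps{k_l}{x}$. Add a
last angle $\varphi_\bullet$ with $\Gamma_\bullet=0$, and set
\[
O\eqdef\cos\varphi_\bullet\sum_l
\big(a_l\cos2\varphi_{\ell(l)}+b_l\sin2\varphi_{\ell(l)}\big).
\]
Lemma~\ref{lem:penalty} applies, and gives a function which simulates
$x\mapsto H'(2x)$. Up to an additive constant, each of its terms is a
cubic form in the sines and cosines of the angles. This is clear for
$O$ and for the cosine of a signed sum of three angles, and
$\cos\varphi_\bullet=\cos\varphi_\bullet(\cos^2\varphi_\bullet+\sin^2\varphi_\bullet)$.
This defines $P$. The composition of the maps $\varpi$ is $X$, and
$\varphi^0$ is the image of $x^0$ under the maps $\iota$.

It remains to recover $X_i=2x_i$ at an approximate critical point. By
Lemma~\ref{lem:penalty}, twice the angle associated with $2^jx_i$ is
within $\pi/8$ of $2^jX_i$. We are thus given angles $\vartheta_j$
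within $\pi/4$ of $2^jX_i$, for $0\leq j\leq J'$. Suppose that $X_i$ is
known within $2^{-j}\pi/4$. The solutions of
$2^{j+1}x=\vartheta_{j+1}$ are spaced by $2^{-j}\pi$, and one of them is
within $2^{-j}\pi/8$ of $X_i$. It is the solution closest to the current
estimate. After $J'$ steps, $X_i$ is known within $\eta/d$.

\subsubsection{Proof of Proposition~\ref{prop:reference}}
\label{sec:proof:reference}
Here $c,C$ depend neither on $\sigma$ nor on $D$, and $C_\sigma$ depends
only on $\sigma$. By Lemma~\ref{lem:local}, $\Phi_0$ has a minimum and
$\{\Phi_0\leq\min\Phi_0+1\}$ lies in a ball of radius $C\sigma^{-2}$. On
this ball enlarged by $2$, the Hessian of $\Phi_0$ is bounded by
$C_\sigma$. Indeed, the Hessian of the expectation is between $0$ and
$\Id$, and the spectrum of the Hessian of $\Psi^*$ depends only on
$(b,\|w\|)$.

Let $w_0\geq0$, $\Phi_0(z)\leq\min\Phi_0+2c_\star/p$ and
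$\varepsilon\eqdef\|\nabla\Phi_0(z)\|$. Since $\varepsilon\leq2$, a
gradient step shows that $\varepsilon^2\leq
C_\sigma(\Phi_0(z)-\min\Phi_0)$. It is therefore enough to prove the
first inequality in \eqref{eq:errorbound}. Since $z$ is bounded, we may
assume that $p\varepsilon$ is smaller than any given constant depending
on $\sigma$.

{\bf Step 1- The intercept is small.} The point
$s=(a,u)=\nabla\Psi^*(z)$ is within $\varepsilon$ of the point $s'$ of
Lemma~\ref{lem:local}, so it also satisfies \eqref{eq:local}. By
\eqref{eq:bw},
\[
c\sigma^{-2}\leq\kappa\leq C\sigma^{-2},\qquad w_0\geq\kappa/2,\qquad
|b|\leq3\kappa|a|\leq C\sigma\kappa .
\]
At the four atoms, we thus have $|\ps{w}{y}|-|b|\geq\kappa/4$. By
symmetry,
\[
|a'|=\tfrac12\big|\E[\tanh(\ps{w}{y}+b)-\tanh(\ps{w}{y}-b)]\big|
\leq(\nu+4e^{-\kappa/2})|b|\leq2\sigma^4|b| .
\]
Hence $|b|\leq C\sigma^{-2}(2\sigma^4|b|+\varepsilon)$, which gives
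$|b|\leq C_\sigma\varepsilon$ for small $\sigma$. Replacing $b$ by $0$
changes $z$, $\Phi_0$ and $\nabla\Phi_0$ by at most
$C_\sigma\varepsilon$. From now on, $b=0$.

{\bf Step 2- Every polygon is split.} For $b=0$, \eqref{eq:bw} gives
$u=w/\kappa$ with $\kappa=(1+\sqrt{1+4\|w\|^2})/2$. Set
$t_j\eqdef\|w_j\|$ and $r_j\eqdef Rt_j$, and let $U$ be uniform on $\T$.
Then $\Phi_0(0,w)$ is equal to
\[
W(w_0,t)\eqdef\Psi^*(0,w)-\frac{1-\nu}{2}\sum_\pm\lc(\beta_\pm w_0)
-\frac\nu D\sum_{j=1}^D\E\lc(Rt_j\cos U),
\]
where the first term depends only on $\|w\|=\|(w_0,t)\|$. Since $\nu
R^2/D=2$,
\[
\partial_{t_j}W=R^{-1}\big(r_j/\kappa-g(r_j)\big),\qquad
g(r)\eqdef2\,\E[\cos U\,\tanh(r\cos U)].
\]
The function $g$ is increasing and concave on $\R_+$ with $g(0)=0$, so
$g(r)\geq g(1)\min(r,1)$. For small $\sigma$, $1/\kappa\leq g(1)/2$.

Suppose that $r_j\leq1$. Then $g(1)r_j/2\leq C_\sigma R\varepsilon$, so
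$r_j\leq1/2$. Now raise $r_j$ to $1$. Since $\kappa$ increases along this
path, $W$ decreases by at least
\[
R^{-2}\,\frac{g(1)}{2}\int_{1/2}^1r\,\mathrm{d}r
=\frac{3g(1)\nu}{32D}.
\]
We choose $c_\star\eqdef\min(g(1)\nu/16,\nu/50)$. The decrease is then at
least $3c_\star/p$, which is impossible. Hence $r_j>1$, and
$r_j\geq\kappa(g(1)-C_\sigma R\varepsilon)\geq c\sigma^{-2}$.

{\bf Step 3- Strong convexity.} We have shown that $(w_0,t)$ lies in
the convex set
\[
\mathcal C\eqdef\{w_0\geq c\sigma^{-2},\ Rt_j\geq c\sigma^{-2}
\text{ for all }j,\ \|(w_0,t)\|\leq C\sigma^{-2}\}.
\]
On $\mathcal C$, the Hessian of the first term of $W$ is the inverse of
a matrix of the form $\kappa\Id+2\kappa^2uu^T$ with $\|u\|<1$. It is at
least $(3\kappa^2)^{-1}\Id\geq c\sigma^4\Id$. The other terms have a
diagonal Hessian, whose entries are bounded in absolute value by
$Ce^{-c/\sigma^2}$ and by
\[
g'(r_j)=\frac4\pi\int_0^1
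\frac{x^2\,\mathrm{d}x}{\cosh^2(r_jx)\sqrt{1-x^2}}
\leq Cr_j^{-3}\leq C\sigma^6 .
\]
For small $\sigma$, the function $W$ is thus $c\sigma^4$-strongly convex
on $\mathcal C$. We now fix $\sigma$, small enough also for the lower
bound on $r_j$ to be at least $20$.

Steps 1 and 2 apply to the minimizers of $\Phi_0$, with
$\varepsilon=0$. Up to the label switch, these minimizers correspond to
critical points of $W$ in $\mathcal C$, and there is only one such
point. It is invariant under permutations of the planes, so it has the
form $(w_\star,r_\star/R,\ldots,r_\star/R)$. Strong convexity gives
$\dist(z,\Tor)\leq C_\sigma\varepsilon$.

Finally, when all the $r_j$ are equal to $r$, we have
$\|w\|^2=w_0^2+\nu r^2/2$. Then $W$ is an analytic function of $(w_0,r)$
which does not depend on $D$, and $(w_\star,r_\star)$ is a nondegenerate
minimizer of this function. Newton's method, started from a fixed
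rational approximation, computes it in time polynomial in the number of
digits. The expectations over $U$ are evaluated by the trapezoidal
rule.

\subsection{Auxiliary results}
Set $A(t)\eqdef3t/2-2t^3$. A {\em circuit} is a finite list of functions
on $\T^d$. Each of them is either a {\em leaf}
$x\mapsto\sin(kx_i+\vartheta)$, with $k\in\Z$ and $\vartheta\in\pi\Q$, or
a {\em gate} $q(t,t')$, where $t,t'$ are earlier functions and $q$ is
one of
\[
tt'/2,\qquad(t+t')/4,\qquad A(t),\qquad
\tfrac12-\big(A(t)+\tfrac12\big)\big(A(t')+\tfrac12\big).
\]
These four polynomials map $[-1,1]^2$ into $[-1/2,1/2]$. The last one is
the NAND operation on the truth values $\pm1/2$. The {\em output} is the
last gate.

\begin{lemma}\label{lem:circuit}
  Given $f$ satisfying A\ref{hyp:f} and a rational $\eta>0$, one can
  construct in polynomial time a circuit with output $o$, and a
  polynomially bounded integer $e$, such that
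  $\|2^eo-f\|_{C^1}\leq\eta$.
\end{lemma}
\begin{proof}
  The constants $\pm1$ are leaves, so a circuit can halve and negate a
  value. It can therefore form sums and products up to a known power of
  two. The formulas below have polynomial size and products of
  boundedly many factors, so the exponents remain polynomial. We omit
  these powers of two.

  {\em Amplification.} Let $A^l$ be the $l$-th iterate of $A$. If
  $0<\delta\leq|t|\leq1/2$, $J\geq2$ and $l=\lceil
  C\log(J/\delta)\rceil$, then
  \begin{equation}\label{eq:amplify}
    |A^l(t)-\operatorname{sign}(t)/2|+|(A^l)'(t)|\leq2^{-J}.
  \end{equation}
  Indeed, $A$ is odd, $0\leq A'\leq3/2$ on $[0,1/2]$, and
  $A(t)\geq(1+c)t$ on $[0,5/12]$. After $C\log(1/\delta)$ iterations,
  the quantity $x\eqdef6(1/2-t)$ is thus at most $1/2$, and the
  derivative of the iterate is at most $\delta^{-C}$. Each later
  iteration multiplies this derivative by at most $x$, and replaces $x$
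  by at most $x^2$.

  {\em Local approximations.} Let $N=2^B$. For $v\in\{0,1\}^d$, consider
  the grid of cubes with side $2\pi/N$ and a corner at $\pi v/N$. Say
  that $x$ is {\em good} for $v$ if $\cos(Nx_i-\pi v_i)<1/2$ for all $i$.
  The binary digits of the index of the cube containing $x$ are given by
  the signs of
  \[
  \tfrac12\sin\big(2^j(x_i-\pi v_i/N)\big),\qquad i\leq d,\quad0\leq j<B .
  \]
  At a good point, these numbers are at least $1/(3N)$ in absolute
  value. Let $x'$ be the lower corner of the cube. The function
  \[
  x\mapsto f(x')+\sum_i\partial_if(x')\sin(x_i-x_i')
  \]
  is a linear combination of $1$, $\sin x_i$ and $\cos x_i$. By
  A\ref{hyp:f}, a NAND circuit of polynomial size computes the digits of
  its $2d+1$ coefficients, within $N^{-2}$, from the index of the cube.

  We amplify the signs by \eqref{eq:amplify}, feed them to this NAND
  circuit, and form the linear combination. Call the result $f_v$. The
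  NAND circuit and the linear combination have a Lipschitz constant of
  polynomial bit length, so a polynomial value of $J$ in
  \eqref{eq:amplify} ensures that, at every good point,
  \begin{equation}\label{eq:localapprox}
    |f_v-f|\leq CL/N^2,\qquad\|\nabla f_v-\nabla f\|\leq CL/N .
  \end{equation}
  On the whole torus, the chain rule gives $\|f_v-f\|_{C^1}\leq2^{J_0}$,
  with $J_0$ polynomial in $B$ and in the size of the input.

  {\em Partition of unity.} Take $l$ from \eqref{eq:amplify} with
  $\delta=1/4$ and $J=J_0+2B$, and set
  \[
  \rho_v(x)\eqdef\prod_{i=1}^d
  \Big(\tfrac12-A^l\big(\tfrac12\cos(Nx_i-\pi v_i)\big)\Big).
  \]
  Since $A$ is odd, $\sum_v\rho_v=1$. Moreover $0\leq\rho_v\leq1$ and
  $\|\nabla\rho_v\|\leq CNJ^C$. If $x$ is not good for $v$, then
  \eqref{eq:amplify} gives $\rho_v(x)+\|\nabla\rho_v(x)\|\leq
  CNJ^C2^{-J}$. Together with \eqref{eq:localapprox}, this shows that
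  \[
  \Big\|\sum_v\rho_vf_v-f\Big\|_{C^1}
  \leq\sum_v\|\rho_v(f_v-f)\|_{C^1}\leq CLJ^C2^{-B}.
  \]
  Since $J$ is polynomial in $B$ and in the size of the input, a
  polynomial value of $B$ makes this smaller than $\eta$.
\end{proof}

\begin{lemma}\label{lem:penalty}
  For $x\in\T^k$ and $\varphi\in\T^Q$, let
  $\Gamma_\ell(x,\varphi_1,\ldots,\varphi_{\ell-1})\in\T$, $\ell\leq Q$,
  and $O(x,\varphi)\in\R$ be smooth functions whose partial derivatives
  of orders one and two are bounded by $L_0\geq2$. Assume that adding
  $\pi$ to any $\varphi_j$ changes each $\Gamma_\ell$ by a multiple of
  $\pi$ and multiplies $O$ by a constant sign. Define $\varphi(x)$
  recursively by $\varphi_\ell=\Gamma_\ell$, and for $\delta\in(0,1)$ set
  \[
  o(x)\eqdef O(x,\varphi(x)),\qquad
  H(x,\varphi)\eqdef\sum_{\ell=1}^Q\big(1-\cos(\varphi_\ell-\Gamma_\ell)\big)
  +\delta\,O(x,\varphi).
  \]
  There is $K$, independent of $\delta$ and with $\log K$ polynomial in
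  $k$, $Q$ and $\log L_0$, such that:
  \begin{enumerate}
  \item If $\|\nabla H(x,\varphi)\|\leq\delta^2$, then $\|\nabla
    o(x)\|\leq K\delta$ and $\dist(2\varphi,2\varphi(x))\leq K\delta$.
  \item If $H(x,\varphi)\leq H(x',\varphi(x'))+\delta^2$, then
    $o(x)\leq o(x')+K\delta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Set $\psi_\ell\eqdef\varphi_\ell-\Gamma_\ell$. The map
  $(x,\varphi)\mapsto(x,\psi)$ is a composition of $Q$ shears of the
  torus. It is thus a diffeomorphism, and the first two derivatives of
  its inverse are bounded by $K$. In these coordinates,
  \[
  H=\sum_\ell(1-\cos\psi_\ell)+\delta\,\widetilde O(x,\psi),\qquad
  \widetilde O(x,0)=o(x),
  \]
  and the first two derivatives of $\widetilde O$ are bounded by $K$. If
  $\psi\in\{0,\pi\}^Q$, then $\varphi-\varphi(x)\in\{0,\pi\}^Q$ by
  induction on $\ell$. This difference is continuous in $x$, hence
  constant. Therefore $2\varphi=2\varphi(x)$ and $\widetilde
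  O(\cdot,\psi)=\pm o$.

  If $\|\nabla H\|\leq\delta^2$, then $|\sin\psi_\ell|\leq K\delta$ for
  all $\ell$, and $\|\nabla_x\widetilde O(x,\psi)\|\leq K\delta$. Moving
  $\psi$ to the nearest point of $\{0,\pi\}^Q$ proves the first claim.

  For the second claim, take $\psi\in[-\pi,\pi]^Q$. Then
  \[
  H\geq\delta\,o(x)+\|\psi\|^2/5-K\delta\|\psi\|
  \geq\delta\,o(x)-K\delta^2,
  \]
  while $H(x',\varphi(x'))=\delta\,o(x')$.
\end{proof}

\begin{lemma}\label{lem:local}
  There are universal constants $c,C$ such that the following holds for
  all small $\sigma$. Let $y$ be a symmetric random vector with
  covariance $\Id$. Assume that each of the four balls with centers
  $(\pm1\pm\sigma)e_0$ and radius $2\sigma^2$ has probability at least
  $(1-\sigma^4)/4$. Set $\Phi(z)\eqdef\Psi^*(z)-\E\lc(b+\ps{w}{y})$.
  Then $\inf\Phi\leq2+\log\sigma$. If $\Phi(z)\leq3+\log\sigma$, then
  $\|z\|\leq C\sigma^{-2}$, and the point
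  $s'=(a',u')\eqdef\E[\tanh(b+\ps{w}{y})\,(1,y)]$ satisfies
  \begin{equation}\label{eq:local}
    |a'|\leq C\sigma,\qquad|u'_0|\geq1-C\sigma,\qquad
    c\sigma^2\leq1-\|s'\|^2\leq C\sigma^2 .
  \end{equation}
\end{lemma}
\begin{proof}
  We have $\E|\ps{e_0}{y}|\geq1-3\sigma^2$ and $\lc(t)\geq|t|-\log2$. With
  $s=(0,(1-3\sigma^2)e_0)$, this gives
  \[
  \Phi(\nabla\Psi(s))\leq\log2-\Psi(s)
  \leq\log2+\tfrac12\log(6\sigma^2)\leq2+\log\sigma .
  \]

  Now let $\Phi(z)\leq3+\log\sigma$. Let $Z=\pm1$ be a random label with
  $\E[Z\mid y]=m\eqdef\tanh(b+\ps{w}{y})$, so that $s'=\E[Z\,(1,y)]$. By
  Bessel's inequality, $\|s'\|<1$. Set
  \[
  \varrho\eqdef\|u'\|/\sqrt{1-a'^2},\qquad
  \Delta\eqdef\Psi^*(z)+\Psi(s')-\ps{z}{s'}\geq0 .
  \]
  We have $\E\lc(b+\ps{w}{y})=\ps{z}{s'}-\E I(m)$, and $\E I(m)\geq I(a')$
  by Jensen's inequality. Therefore
  \begin{equation}\label{eq:gap}
    3+\log\sigma\geq\Phi(z)\geq\Delta+\tfrac12\log(1-\varrho^2),
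  \end{equation}
  and $1-\varrho^2\leq C\sigma^2$.

  Set $v\eqdef u'/\|u'\|$, $Y\eqdef\ps{v}{y}$ and $\widetilde
  Z\eqdef(Z-a')/\sqrt{1-a'^2}$. Then $\E(Y-\widetilde
  Z)^2=2(1-\varrho)\leq C\sigma^2$. By symmetry $\E Y_+^2=1/2$, whereas
  $\E\widetilde Z_+^2=(1-a')/2$. Hence $|a'|\leq C\sigma$, and
  $\E(Y-Z)^2\leq C\sigma^2$. On the four balls,
  $|Y|\leq(1+\sigma)|v_0|+2\sigma^2$. It follows that
  $|v_0|\geq1-C\sigma$, and then that $|u'_0|\geq1-C\sigma$.

  On these balls, $Y$ lies in four intervals at mutual distance at least
  $\sigma$. Since $\widetilde Z$ takes only two values, we have
  $|Y-\widetilde Z|\geq\sigma/2$ on at least two of the balls. Hence
  $1-\varrho\geq c\sigma^2$. As $1-\|s'\|^2=(1-a'^2)(1-\varrho^2)$, this
  proves \eqref{eq:local}, and \eqref{eq:gap} gives $\Delta\leq C$.

  Finally, let $s''\eqdef s'+c\sigma^2z/\|z\|$, with $c$ small enough
  that $1-\|s''\|^2\geq(1-\|s'\|^2)/2$. Then $\Psi(s'')-\Psi(s')\leq C$.
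  Fenchel's inequality at $s''$ yields
  $c\sigma^2\|z\|\leq\Delta+\Psi(s'')-\Psi(s')\leq C$.
\end{proof}

\end{document}
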